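# Polynomial-size linear programming bounds for randomly weighted subgraph problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how well a linear program of polynomial size can bound the maximal weight in a family of subgraphs of the complete graph $K_n$. The family is invariant under relabeling of the nodes and has degrees at most $n^{1-\delta}$; otherwise it is arbitrary. The edge weights are independent, with a fixed log-concave density that gives mass to positive values. A relaxation may use additional variables but is fixed before the weights are drawn. We show that the answer is a first-moment bound $\Phi_r$ that only counts subgraphs with at most $r$ nodes. Some relaxation of size $O(n^r\log n)$ has expected value at most $(1+o(1))\Phi_r$. Every relaxation of size $n^s$ has expected value at least $(1-\beta-o(1))\Phi_r$, where $s$ is fixed and $r=O_{\beta,\delta}(s)$. For weights uniform on $[-1,1]$ or $[0,1]$, no polynomial-size relaxation therefore improves on the trivial bound to first order. For the clique polytope with $b=\lfloor n^a\rfloor$ and $(0,1)$-weights, every such relaxation has gap at least $n^{a(1-a)-o(1)}$.

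**Keywords:** Cutting-plane; Extended formulation; Clique polytope; Random weights; Expectation threshold

## 1. Introduction

A cutting-plane algorithm is only as good as the bound supplied by its classes of valid inequalities. For the traveling salesman problem (TSP), it has been known since Dantzig et al. (1954) that a few simple classes go a long way. Dijkhuizen and Faigle (1993) found the opposite for the edge-weighted max-clique problem: on random weights, several classes of facets together still left a large gap. They offered two explanations. The success of the method might depend on the problem, or the right inequalities might have been overlooked. Later formulations with node variables (e.g., Park et al., 1996) suggest that additional variables should be admitted when this question is decided.

In this paper we decide it asymptotically, for relaxations of polynomial size and for a whole class of problems at once. The class consists of all subgraph problems on $K_n$ that are invariant under relabeling and whose solutions have degrees at most $n^{1-\delta}$. It includes tours and matchings, as well as cliques and clique partitions with blocks of at most $n^{1-\delta}$ nodes. For the usual weight distributions we identify the best bound such relaxations can give (Theorem 1). It is the bound obtained by comparing the number of copies of each *small* graph in a solution with the number that the random weights can be expected to supply.

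Comparisons of this kind are familiar from the expectation thresholds of Kahn and Kalai (2007). When subgraphs of *all* sizes are counted, they determine the threshold for containing a graph up to a logarithmic factor (Mossel et al., 2022). Our result says that polynomial-size linear programming captures the part of this argument that involves boundedly many nodes, and nothing more.

Lower bounds for arbitrary linear programs go back to Yannakakis (1991) and Fiorini et al. (2015). Strong worst-case inapproximability results are now available, some also for semidefinite programs (Chan et al., 2016; Kothari et al., 2017; Kothari and Lin, 2026; Pelleriti and Pokutta, 2026). They use specially constructed instances. Closest to our work are two results on random instances. Brown-Cohen and Raghavendra (2019) treat arbitrary linear programs for random constraint satisfaction problems. Chlamtáč and Manurangsi (2018), extending Bhaskara et al. (2012), obtain the gap $n^{a(1-a)-o(1)}$ for the densest subgraph on $n^a$ nodes within the Sherali–Adams hierarchy; Jones et al. (2023) treat the sum-of-squares hierarchy for $a\le1/2$. A special case of our Theorem 2 gives this gap for every linear relaxation of polynomial size.

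The results are stated in Section 2 and proved in Sections 3 to 5. Section 6 works out particular problems. Our concern throughout is with $n\to\infty$ and with inequalities that are valid independently of the weights and form a system of polynomial size. Branching and general-purpose cuts are outside the model.

## 2. Subgraph polytopes and their relaxations

Let $K_n=(V,E)$. We identify a subgraph with its edge set and its incidence vector. For $A\subseteq E$, let $V(A)$ be the set of nodes covered by $A$, and put $x(A)=\sum_{e\in A}x_e$. The convex hull of a family $\mathcal F\subseteq2^E$ is $\mathbb P(\mathcal F)$, and $\mathbb P(H)$ is the convex hull of all copies of the graph $H$. The cliques with $2$ to $b$ nodes give the *clique polytope* $\mathbb P_n(b)$.

A *relaxation of size $R$* of $\mathbb P$ is a polytope $Q\supseteq\mathbb P$ that is a projection of the solution set of at most $R$ linear inequalities and any number of equations. We put

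$$\operatorname{lp}(Q,w)=\max_{x\in Q}w\cdot x,\qquad \operatorname{opt}(w)=\max_{x\in\mathbb P}w\cdot x .$$

An algorithm whose cuts are all valid for $Q$ cannot obtain a bound below $\operatorname{lp}(Q,w)$, however it selects them.

We make two assumptions, in which $\delta\in(0,1)$ and $\varphi$ do not depend on $n$.

**(A)** The family $\mathcal F$ is invariant under permutations of $V$, its members have degrees at most $n^{1-\delta}$, and $m=\max_{H\in\mathcal F}|H|\ge1$.

**(B)** The weights are $w_e=\varphi(\eta_e)$, where the $\eta_e$ are independent exponential variables of mean 1. The function $\varphi:(0,\infty)\to\mathbb R$ is concave, nondecreasing and somewhere positive, and $\mathbf E|w_e|<\infty$.

Every log-concave density with $\Pr[w_e>0]>0$ satisfies (B), with $\varphi$ the inverse of $t\mapsto-\log\Pr[w_e\ge t]$. Uniform, normal and exponential weights are examples.

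An *$r$-pattern* is a nonempty graph $F$ with $v(F)\le r$ nodes, none of them isolated. An *embedding* $\theta:F\to H$ is an injection of the nodes that takes edges to edges. The number of embeddings is $N(F,H)$. For $u\in(0,\infty)^H$ let

$$Z_F(H,u)=\sum_{\theta:F\to H}e^{u(\theta F)} .$$

We define the convex program

$$\Phi_r(H)=\sup\Big\{\sum_{e\in H}\varphi(u_e)\ :\ Z_F(H,u)\le n^{v(F)}\text{ for all $r$-patterns }F\Big\} \tag{2.1}$$

and put $\Phi_r=\max_{H\in\mathcal F}\Phi_r(H)$. To interpret (2.1), take $u$ constant. The edges with $\eta_e\ge u$ form a random graph of density $e^{-u}$. The constraint says that $H$ has no more copies of $F$ than about the expected number in that graph.

**Theorem 1.** *Assume* (A) *and* (B). *Fix integers $r,s\ge2$ and $\beta\in(0,1)$.*

(a) *There is a relaxation $Q$ of $\mathbb P(\mathcal F)$ of size $O(n^r\log n)$ with*
$$\mathbf E\operatorname{lp}(Q,w)\le(1+o(1))\,\Phi_r .$$

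(b) *If $r\ge 2\cdot10^5s/(\beta\delta)^3$, then every relaxation $Q$ of $\mathbb P(\mathcal F)$ of size $n^s$ satisfies*
$$\mathbf E\operatorname{lp}(Q,w)\ge(1-\beta-o(1))\,\Phi_r .$$

Hence, whenever $\mathbf E\operatorname{opt}(w)>0$ for large $n$, the best asymptotic gap over all sequences $(Q_n)$ of polynomial size is

$$\inf_{(Q_n)}\ \limsup_{n\to\infty}\frac{\mathbf E\operatorname{lp}(Q_n,w)}{\mathbf E\operatorname{opt}(w)}=\lim_{r\to\infty}\ \limsup_{n\to\infty}\frac{\Phi_r}{\mathbf E\operatorname{opt}(w)} . \tag{2.2}$$

Part (b) rests on a statement about random graphs. Let the edges of $H$ be colored with $1,\dots,c$, where color $j$ is used $m_j\ge1$ times. Let $G=(G_1,\dots,G_c)$ consist of independent random graphs $G_j\sim G(n,p_j)$. For a set $B$ of colored edges, $p(B)$ is the product of their probabilities. Embeddings of colored patterns must preserve colors.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$ and integers $c\ge1$, $s\ge2$, $r\ge200s/\varepsilon^3$. Suppose that*

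$$N(F,H)\le n^{(1-\varepsilon)v(F)}\,p(F)\quad\text{for all colored $r$-patterns }F. \tag{2.3}$$

*Let $\omega_1,\dots,\omega_c\in[0,1]$ and $w_e=\max_j\omega_j\mathbf 1[e\in G_j]$. Then every relaxation $Q$ of $\mathbb P(H)$ of size $O(n^s)$ satisfies*

$$\mathbf E\operatorname{lp}(Q,w)\ge\sum_j\omega_jm_j-o(|H|).$$

With one color, this says that a small linear program finds almost all of $H$ inside $G(n,p)$ as soon as no small pattern comes close to being an obstruction. The graph $H$ may be spanning, and $p$ may be polynomially small.

## 3. Closed sets and extensions

In Sections 3 and 4 we assume the hypotheses of Theorem 2 and fix $\rho\in(\frac12,1)$. We put $D=\lceil24s/\varepsilon^2\rceil$, so that $r\ge8D/\varepsilon$. Implied constants depend only on fixed parameters. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-C})$ for every fixed $C$. Note that (2.3) for a single edge gives $p_j\ge n^{-2}$.

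Let $H[X]$ be the set of edges of $H$ inside $X\subseteq V$, and put

$$d(X)=(1-\varepsilon/2)|X|+\log_np(H[X]).$$

This function is submodular, and $d(X\cup T)\le d(X)+|T|$. Applying (2.3) to $H[X]$ gives

$$d(X)\ge\varepsilon|X|/2\qquad(|X|\le r). \tag{3.1}$$

Call $X$ *closed* if $|X|\le r/2$ and $d(Y)\ge d(X)$ for all $Y\supseteq X$ with $|Y|\le r$. The empty set is closed. Closures of this type go back to Shelah and Spencer (1988) and are also used by Chlamtáč and Manurangsi (2018).

**Lemma 1.** *Every $S\subseteq V$ with $|S|\le2D$ has a closed superset $\overline S$ that lies in all its closed supersets. Moreover, $d(\overline S)\le d(S)$ and $|\overline S|\le2|S|/\varepsilon$.*

**Proof.** Let $X$ be an inclusion-minimal minimizer of $d$ among the supersets of $S$ with at most $r$ nodes. By (3.1), $|X|\le2|S|/\varepsilon\le r/2$, so $X$ is closed. If $X'\supseteq S$ is closed, then
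$$d(X\cap X')\le d(X)+d(X')-d(X\cup X')\le d(X).$$
Hence $X\subseteq X'$. □

**Lemma 2.** *Let $J$ be closed, and let $X$ be a set of new nodes, with $|J|,|X|\le D$. Let $F$ be a colored graph on $J\cup X$ in which every edge meets $X$ and no node of $X$ is isolated. Then $F$ has $O(n^{(1-\varepsilon/2)|X|}p(F))$ embeddings into $H$ that fix $J$ pointwise.*

**Proof.** Put $\lambda=n^{1-\varepsilon/2}$ and assume that such an embedding exists. For $Y\subseteq X$, let $F_Y$ consist of the edges of $F$ meeting $Y$. Let $M(Y)$ be the largest number of our embeddings that agree outside $Y$. We claim, for $Y\ne\emptyset$, that

$$M(Y)>2r\sum_{y\in Y}M(Y\setminus\{y\})\quad\text{implies}\quad M(Y)\le2\lambda^{|Y|}p(F_Y). \tag{3.2}$$

Take $M(Y)$ embeddings that agree outside $Y$. A given node lies in the image of $Y$ under at most $\sum_yM(Y\setminus\{y\})$ of them. Put $k=\lfloor(r-2D)/|Y|\rfloor$. Choosing greedily, we find at least $(M(Y)/2)^k$ sequences of $k$ embeddings with pairwise disjoint images of $Y$. They yield distinct embeddings of the pattern formed by $k$ copies of $F_Y$, glued along the nodes outside $Y$. This pattern has at most $2D+k|Y|\le r$ nodes. So (2.3) gives

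$$(M(Y)/2)^k\le n^{2D+(1-\varepsilon)k|Y|}\,p(F_Y)^k .$$

Since $k|Y|\ge r-3D\ge4D/\varepsilon$, (3.2) follows.

Start with $Y=X$. While $Y\neq\emptyset$ and the premise of (3.2) fails, we can delete a node from $Y$ at the cost of a constant factor in $M(Y)$. As $M(\emptyset)=1$, we arrive at a set $Y$, possibly empty, with $M(X)=O(\lambda^{|Y|}p(F_Y))$. Finally, compare the closed set $J$ with the image of $J\cup(X\setminus Y)$ under one embedding. This gives $\lambda^{|X\setminus Y|}p(F\setminus F_Y)\ge1$, and the lemma follows by multiplication. □

We use the hypercontractive inequality in the following form (O'Donnell, 2014, Chapter 10). Let $P$ be a polynomial of degree at most $k$ in independent two-valued variables, each value having probability at least $\mu$. Then

$$\|P\|_q\le(q/\mu)^{k/2}\|P\|_2\qquad(q\ge2). \tag{3.3}$$

For a colored edge $f=(e,j)$ of $K_n$, put $p_f=p_j$ and

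$$X_f=\mathbf 1[e\in G_j]-p_f,\qquad\chi_f=\rho X_f/p_f,\qquad\chi_B=\prod_{f\in B}\chi_f .$$

The $\chi_B$ are orthogonal, and $\mathbf E\chi_B^2\le1/p(B)$. Permutations of $V$ act on colored edges by moving the endpoints. Let $\mathcal A_D$ be the family of all $A\subseteq H$ with $|V(A)|\le D$.

**Lemma 3.** *Let $J$ be closed with $|J|\le D$, and let $\mathcal A\subseteq\mathcal A_D$ consist of nonempty sets disjoint from $H[J]$. Let $\sigma$ be a random permutation, independent of $G$, whose restriction to $J$ is constant. Suppose that*

$$\Pr[\sigma|_T=\tau]=O\big(n^{(\varepsilon/4-1)|T|}\big)\quad\text{for all $\tau$, all $A\in\mathcal A$ and all }T\subseteq V(A)\setminus J. \tag{3.4}$$

*For real coefficients $t_A(\sigma)$, put $Y=\mathbf E_\sigma\sum_{A\in\mathcal A}t_A(\sigma)\chi_{\sigma A}$.*

(a) *We have $\mathbf E_GY^2=O(n^{-\varepsilon/4})\,\mathbf E_\sigma\sum_At_A(\sigma)^2$.*

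(b) *If $\sum_At_A(\sigma)^2\le1$ for all $\sigma$, then $|Y|\le n^{-\varepsilon/10}$ w.o.p.*

**Proof.** For $B\neq\emptyset$, let $\mathcal E_B$ be the event that $B\subseteq\sigma A$ for some $A\in\mathcal A$. On this event $X=V(B)\setminus\sigma(J)$ is nonempty, and $\sigma^{-1}$ embeds $B$ into $H$ with prescribed values on $\sigma(J)$. Lemma 2 and (3.4) therefore give

$$\Pr[\mathcal E_B]\le\vartheta\,p(B),\qquad\vartheta=O(n^{-\varepsilon/4}).$$

Set $t_A=0$ for $A\notin\mathcal A$. Then $Y=\sum_B\gamma_B\chi_B$ with $\gamma_B=\mathbf E\,t_{\sigma^{-1}B}(\sigma)$. By Cauchy–Schwarz,
$$\gamma_B^2/p(B)\le\vartheta\,\mathbf E\,t_{\sigma^{-1}B}(\sigma)^2 .$$
Summing over $B$ proves (a). Under the hypothesis of (b), the sum over $B\supseteq B_0$ is at most $\vartheta\Pr[\mathcal E_{B_0}]$ for $B_0\ne\emptyset$, and at most $\vartheta$ for $B_0=\emptyset$. For large $n$ we thus have

$$\sum_{B\supseteq B_0}\gamma_B^2/p(B)\le\vartheta\,p(B_0)\quad\text{for all }B_0. \tag{3.5}$$

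We now follow the replacement argument of Keevash et al. (2024). Fix an even $q$, and let the $\zeta_f=\pm\sqrt{p_f}$ have independent uniform signs. We have $\mathbf E|X_f|^i\le p_f$ for $i\ge2$, and $\sum_{i\ge2}\binom qiq^{-i}<1$. Hence, for real $x,y$,

$$\mathbf E(x+yX_f/q)^q\le x^q+p_f(x^{q-2}y^2+y^q)\le\mathbf E(x+y\zeta_f)^q+p_fy^q .$$

Write $Y=P((X_f/q)_f)$ with $P$ multilinear. Applying the last inequality to one variable at a time gives

$$\mathbf EY^q\le\sum_{B_0}p(B_0)\,\mathbf E\big(\partial_{B_0}P(\zeta)\big)^q .$$

The second moment of $\partial_{B_0}P(\zeta)$ is $O(1)\,p(B_0)^{-1}\sum_{B\supseteq B_0}\gamma_B^2/p(B)$, which is $O(\vartheta)$ by (3.5). Only $O(n^D)$ derivatives are nonzero, so (3.3) gives $\mathbf EY^q=O(n^D\vartheta^{q/2})$. Thus $\Pr[|Y|>n^{-\varepsilon/10}]=O(n^{D-\varepsilon q/40})$, and $q$ is arbitrary. □

## 4. A lower bound for all small relaxations

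We construct a linear functional $L$, depending on $G$, on the functions of a permutation $\pi$ of $V$. It will be almost nonnegative on the slack of each inequality of $Q$, yet behave as if most of $\pi H$ lay in $G$.

The starting point is the pseudo-calibration of Barak et al. (2016), used for linear programs by Brown-Cohen and Raghavendra (2019): one truncates the density $\sum_{A\subseteq H}\chi_{\pi A}$ of a planted copy. In our situation low-degree statistics may detect such a copy, as they do for cliques with many more than $\sqrt n$ nodes. We therefore attach signed weights to the terms, derived from a random erasure of nodes.

### 4.1. The functional

Let $U\subseteq V$ contain each node independently with probability $\rho$. Let $\kappa$ be a uniform permutation among those fixing $U$ pointwise. Let $\pi$ be independent of $(U,\kappa)$, and put $\sigma=\pi\circ\kappa$. If $\pi$ is uniform, then $\sigma$ is uniform and independent of $U$.

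Put $\xi_a=(\mathbf 1[a\in U]-\rho)/(1-\rho)$. These variables have mean zero, and $\xi_a=1$ for $a\in U$. For $A\in\mathcal A_D$ define

$$g_A(U)=\sum_{S:\ S\subseteq V(A)\subseteq\overline S}\ \ \prod_{a\in S}\xi_a\prod_{a\in V(A)\setminus S}(1-\xi_a).$$

In particular $g_\emptyset=1$. With $\pi$ uniform and $G$ held fixed, we set

$$\Lambda=\sum_{A\in\mathcal A_D}g_A(U)\,\chi_{\sigma A},\qquad L(\psi)=\mathbf E[\psi(\pi)\Lambda].$$

The absolute values of the terms of $\Lambda$ sum to $n^{O(1)}$. Events that fail to hold w.o.p. therefore contribute negligibly to all expectations below.

**Lemma 4.**

(a) *If $V(A)\subseteq\overline{U\cap V(A)}$, then $g_A(U)=1$.*

(b) *Every function $h$ of $U$ satisfies $\sum_A(\mathbf E\,hg_A)^2=O(\mathbf Eh^2)$. If $h$ is a probability density with $h\le e^q$ and $q\ge2$, then this sum is $O(q^D)$, uniformly in $q$.*

**Proof.** (a) Over all $S\subseteq V(A)$, the products in the definition of $g_A$ sum to 1. They vanish unless $S\supseteq U\cap V(A)$, and every such $S$ has $V(A)\subseteq\overline S$.

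(b) Expand $g_A$ in the orthogonal monomials $\prod_{a\in S}\xi_a$. The coefficients are bounded, and only sets with $S\subseteq V(A)\subseteq\overline S$ occur. So each $A$ involves $O(1)$ sets $S$. By Lemma 1, each $S$ also occurs for only $O(1)$ sets $A$. For a unit vector $(t_A)$, the polynomial $P=\sum_At_Ag_A$ thus has $\|P\|_2=O(1)$ and degree at most $D$. Cauchy–Schwarz gives $\mathbf E\,hP=O(\|h\|_2)$. For a density $h\le e^q$, Hölder's inequality and (3.3) give $\mathbf E\,hP\le e\|P\|_q=O(q^{D/2})$. Now maximize over $(t_A)$. □

### 4.2. Regular densities

Let $J$ be closed with $|J|\le D$. A probability density $\nu$ on the permutations, relative to the uniform distribution, is *$J$-regular* if

- $\nu\le n^{D+3s}$;
- $\pi|_J$ is constant on the support of $\nu$;
- $\Pr_\nu[\pi|_T=\tau]\le(2n^{\varepsilon/4-1})^{|T|}$ for all $\tau$ and all $T\subseteq V\setminus J$ with $|T|\le D$.

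The next lemma adapts the decompositions of Göös et al. (2016) and Kothari et al. (2017) to closed sets.

**Lemma 5.** *Every function $\psi$ with $0\le\psi\le1$ is the sum of a nonnegative combination of $n^{O(1)}$ regular densities and a remainder $\psi_0$ with $0\le\psi_0\le1$ and $\mathbf E\psi_0\le n^{-3s}$.*

**Proof.** Suppose $\mathbf E\psi>n^{-3s}$. Choose a closed set $J$ and an injection $y:J\to V$ that maximize

$$\mathbf E\big[\psi\mid\pi|_J=y\big]\;n^{-\varepsilon d(J)/4}.$$

Comparison with $J=\emptyset$ shows that the conditional expectation exceeds $n^{-3s}$ and that $d(J)\le12s/\varepsilon$. Hence $|J|\le D$.

Let $T\subseteq V\setminus J$ with $|T|\le D$. Then $J'=\overline{J\cup T}$ has $d(J')\le d(J)+|T|$. By maximality, fixing $\pi$ on the rest of $J'$ raises the conditional expectation by a factor of at most $n^{\varepsilon|T|/4}$. By averaging, the same holds for fixing $\pi$ on $T$. So the density proportional to $\psi\cdot\mathbf 1[\pi|_J=y]$ is $J$-regular. Subtract this part from $\psi$ and repeat. No pair $(J,y)$ is chosen twice. □

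For $|I|\le D$ put $\Pi_I=\prod_{f\in\sigma(H[I])}(1+\chi_f)$. Since $1+\chi_f\ge(1-\rho)\max(1,|\chi_f|)$, we have

$$\Pi_I>0\qquad\text{and}\qquad|\chi_{\sigma A}|=O(\Pi_I)\quad\text{for }A\subseteq H[I]. \tag{4.1}$$

**Proposition 1.** *If $\nu$ is $J$-regular, then w.o.p.*

$$L(\nu)=\big(1+O(n^{-\varepsilon/11})\big)\ \mathbf E_\nu\,\Pi_{\overline{U\cap J}}\ >\ 0,$$

*where $\mathbf E_\nu$ averages over $U$, $\kappa$ and $\pi\sim\nu$.*

**Proof.** Let $y=\pi|_J$, and condition on $U\cap J=K$. As $J$ is closed, $\overline K\subseteq J$. Therefore

$$\Lambda-\Pi_{\overline K}=\sum_{A\in\mathcal A_D}g'_A\,\chi_{\sigma A},\qquad g'_A=g_A-\mathbf 1[V(A)\subseteq\overline K].$$

Give $A$ the *type* $(I,A_0)$, where $I=\overline{K\cap V(A)}\subseteq\overline K$ and $A_0=A\cap H[I]$. There are $O(1)$ types. If $A=A_0$, then $g'_A=0$ by Lemma 4(a).

Fix a type and an event $\Omega=\{U\cap J=K,\ \sigma|_I=z\}$ of positive probability. Given $\Omega$, this type contributes $\chi_{zA_0}Y$ to the expectation of $\Lambda-\Pi_{\overline K}$, where

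$$Y=\mathbf E_\nu\Big[\sum_Ag'_A\,\chi_{\sigma(A\setminus A_0)}\ \Big|\ \Omega\Big]$$

and $A\ne A_0$ runs through the sets of this type. We check that Lemma 3 applies to the sets $A\setminus A_0$, with $I$ in place of $J$.

*The distribution of $\sigma$.* The map $z$ agrees with $y$ on $I\cap K$ and sends $I\setminus K$ outside $y(K)$. So, for every $\pi$ in the support of $\nu$, the nodes $\pi^{-1}(z(a))$ with $a\in I\setminus K$ lie outside $K$. With probability bounded away from zero, $U\cap J=K$ and none of these nodes is in $U$. It follows that $\Pr[\Omega]$ is at least a constant times $n^{-|I\setminus K|}$.

Now let $T\subseteq V(A)\setminus I$, so that $T\cap K=\emptyset$. Up to an exponentially small probability, $|V\setminus U|\ge(1-\rho)n/2$. Fix such a $U$ with $U\cap J=K$. The set $T\cap U$ is disjoint from $J$, and $\sigma=\pi$ on it. Prescribed values there have probability $O(n^{(\varepsilon/4-1)|T\cap U|})$. Given $\pi$, prescribed values of $\sigma$ on $(I\setminus K)\cup(T\setminus U)$ have probability $O(n^{-|I\setminus K|-|T\setminus U|})$. Dividing by $\Pr[\Omega]$, we obtain (3.4).

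*The coefficients.* Put $t_A(\sigma)=\mathbf E_\nu[g'_A\mid\sigma,\Omega]$. Given $\Omega$, the pair $(\sigma,U)$ has density at most $n^{O(1)}$ relative to a uniform $\sigma$ and an independent $U$. Those $\sigma$ whose marginal density is below $n^{-\log n}$ have total probability at most $n^{-\log n}$. They contribute at most $n^{O(1)-\log n}$ to $|Y|$.

For every other $\sigma$, the conditional density of $U$ is at most $e^q$ with $q=2\log^2n$. Since $g'_A\neq g_A$ for only $O(1)$ sets $A$, Lemma 4(b) gives $\sum_At_A(\sigma)^2=O(\log^{2D}n)$.

Lemma 3(b) now yields $|Y|\le n^{-\varepsilon/11}$ w.o.p. This holds simultaneously for the $n^{O(1)}$ choices of $K$, the type and $z$. Averaging over $K$ and $z$ and using (4.1), we conclude that

$$\big|L(\nu)-\mathbf E_\nu\Pi_{\overline{U\cap J}}\big|=O(n^{-\varepsilon/11})\ \mathbf E_\nu\Pi_{\overline{U\cap J}}.\qquad\square$$

**Proposition 2.** *If $0\le\psi\le1$ and $\psi$ does not depend on $G$, then $\mathbf E_G\max(0,-L(\psi))=O(n^{-3s/2})$.*

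**Proof.** By Lemma 5 and Proposition 1, $L(\psi)\ge L(\psi_0)$ w.o.p. Put $t_A(\sigma)=\mathbf E[\psi_0(\pi)g_A\mid\sigma]$. Then
$$L(\psi_0)=\mathbf E\psi_0+\mathbf E_\sigma\sum_{A\ne\emptyset}t_A(\sigma)\chi_{\sigma A}.$$
Apply Lemma 4(b), for each $\sigma$, to $h(U)=\mathbf E[\psi_0(\pi)\mid\sigma,U]$. This gives $\mathbf E\sum_At_A^2=O(\mathbf E\psi_0^2)=O(n^{-3s})$. Lemma 3(a) with $J=\emptyset$ completes the proof. □

### 4.3. Proof of Theorem 2

We add the restrictions $x\ge0$ and $x(E)=|H|$ to $Q$. The size remains $R=O(n^s)$, the value does not increase, and now $0\le\operatorname{lp}(Q,w)\le|H|$.

For each $\pi$, fix a solution of the defining system that projects to $\pi H$. Let $\psi_i(\pi)$ be its slack in the $i$-th inequality. We discard slacks that vanish identically and scale the others to have maximum 1. As in Yannakakis (1991), linear programming duality gives

$$\operatorname{lp}(Q,w)-w(\pi H)=|H|\sum_{i\le R}\alpha_i(w)\psi_i(\pi),\qquad\alpha_i(w)\ge0 .$$

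The left side is at most $|H|$, so $\alpha_i(w)\le1$. Apply $L$ and take expectations over $G$. Proposition 1 with $J=\emptyset$ gives $L(1)=1+o(1)$ w.o.p. Together with Proposition 2, we obtain

$$\mathbf E\operatorname{lp}(Q,w)\ge\sum_{e\in H}\mathbf E_GL(\pi\mapsto w_{\pi e})-o(|H|). \tag{4.2}$$

Let $e\in H$ have color $j$, and let $J$ be the closure of its two endpoints. Then $|J|\le4/\varepsilon\le D$. The uniform distribution conditioned on $\pi|_J=y$ is $J$-regular, and $w_{\pi e}$ is a nonnegative constant on its support. We apply Proposition 1 for all $y$ and keep only the event $e\subseteq U$. On this event $\sigma e=\pi e$ and $\overline{U\cap J}=J$. Hence, w.o.p.,

$$L(\pi\mapsto w_{\pi e})\ge(1-o(1))\,\rho^2\,\omega_j\,\mathbf E_\sigma\big[\mathbf 1[\sigma e\in G_j]\,\Pi_J\big].$$

For fixed $\sigma$, the bracket has mean $\rho+(1-\rho)p_j\ge\rho$ over $G$. So the right side of (4.2) is at least $\rho^3\sum_j\omega_jm_j-o(|H|)$. Since $\rho$ may be taken arbitrarily close to 1, the theorem follows. □

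## 5. The first-moment bound

We turn to Theorem 1. A pattern $F$ has at most $v(F)/2$ components, so (A) gives $N(F,H)\le n^{(1-\delta/2)v(F)}$ for $H\in\mathcal F$. Put $u_*=\frac{\delta}{2r}\log n$. An $r$-pattern has at most $rv(F)/2$ edges. The constant vector $u_*$ therefore satisfies $Z_F(H,u_*)\le n^{(1-\delta/4)v(F)}$, and

$$\Phi_r\ge m\,\varphi(u_*). \tag{5.1}$$

By (B), $\varphi(u_*)$ exceeds a positive constant for large $n$. Concavity gives $\varphi(C\log n)=O(\varphi(u_*))$ for fixed $C$, and $\varphi(u)=O(u)$ as $u\to\infty$.

For $u\in(0,\infty)^H$ put $u'=(1-\beta)u+\beta u_*$. Hölder's inequality and concavity yield

$$Z_F(H,u')\le Z_F(H,u)^{1-\beta}\,n^{\beta(1-\delta/4)v(F)},\qquad\varphi(u'_e)\ge(1-\beta)\varphi(u_e). \tag{5.2}$$

**Proof of Theorem 1(a).** Put $k=\lceil4\log n\rceil$. Let $\varphi_1\le\varphi$ and $\exp_1\ge\exp$ be the piecewise linear interpolations at the positive integers. Let $\mathcal W$ consist of all $w'\in\mathbb R^E$ for which some $u\in[1,k]^E$ satisfies

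$$w'_e\le\varphi_1(u_e)\quad(e\in E),\qquad\sum_{\theta:F\to K_n}\exp_1(u(\theta F))\le n^{v(F)}(\log n)^{r^2}\quad(F\text{ an $r$-pattern}).$$

With one extra variable for each term, this is a system of $O(n^r\log n)$ linear inequalities. Put $\Gamma=\max\{w'(H):w'\in\mathcal W,\ H\in\mathcal F\}$ and

$$Q=\{x\in[0,1]^E\ :\ x(E)\le m,\ \ w'\cdot x\le\Gamma\text{ for all }w'\in\mathcal W\}.$$

Replacing the maximum of $w'\cdot x$ over $\mathcal W$ by its dual (cf. Martin, 1991) shows that $Q$ is a relaxation of size $O(n^r\log n)$.

Let $u$ witness $w'\in\mathcal W$, and restrict $u$ to $H\in\mathcal F$. By (5.2), $u'$ is feasible in (2.1) for every fixed $\beta>0$ and large $n$. Hence $\Gamma\le(1+o(1))\Phi_r$.

For the random weights, take $u_e=\lceil\eta_e\rceil$. All $\eta_e$ are at most $k$ with probability at least $1-n^{-2}$, and $\mathbf E\big[e^{u_e}\mathbf 1[\eta_e\le k]\big]=(e-1)k$. By independence and Markov's inequality, $w\in\mathcal W$ with probability $1-o(1)$. In that case $\operatorname{lp}(Q,w)\le\Gamma$.

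If $w\notin\mathcal W$ but all $\eta_e\le k$, then $\operatorname{lp}(Q,w)\le m\varphi(k)=O(\Phi_r)$. The remaining event contributes at most $m\sum_e\mathbf E\big[\varphi(\eta_e)\mathbf 1[\eta_e>k]\big]=o(m)$ to the expectation. □

**Proof of Theorem 1(b).** Choose $H\in\mathcal F$ and a feasible $u$ in (2.1) of value $(1-o(1))\Phi_r$. Round each coordinate of $u'$ up to a multiple of $\frac{\beta\delta}{4r}\log n$, and call the result $\hat u$. By (5.2),

$$Z_F(H,\hat u)\le n^{(1-\beta\delta/8)v(F)},\qquad\sum_{e\in H}\varphi(\hat u_e)\ge(1-\beta-o(1))\Phi_r. \tag{5.3}$$

The case of a single edge shows that $\hat u_e\le2\log n$. So $\hat u$ takes a bounded number of values $\ell_1,\dots,\ell_c$, all of order $\log n$. We color $H$ by these values.

Write $\eta_e=\max_{j\le c}\eta_{e,j}$, with independent $\eta_{e,j}$ of distribution function $(1-e^{-x})^{1/c}$. The graphs $G_j=\{e:\eta_{e,j}\ge\ell_j\}$ are independent and have densities $p_j\ge e^{-\ell_j}/c$. By (5.3), condition (2.3) holds with $\varepsilon=\beta\delta/10$ for large $n$. Moreover $r\ge200s/\varepsilon^3$.

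Let $Q'=Q\cap\{x\ge0,\ x(E)=|H|\}$, a relaxation of $\mathbb P(H)$ of size $O(n^s)$. Put $\bar w=\mathbf E[w\mid G]$. By Jensen's inequality, $\mathbf E\operatorname{lp}(Q,w)\ge\mathbf E\operatorname{lp}(Q',\bar w)$.

We have $\bar w_e\ge\varphi(\ell_j)>0$ for $e\in G_j$. An edge lies in no $G_j$ with probability $1-o(1)$, and then $\bar w_e\ge-C$ with $C=2\mathbf E|w_e|$. Adding $C$ to all weights adds $C|H|$ to the value over $Q'$. We apply Theorem 2 with $\omega_j$ proportional to $\varphi(\ell_j)+C$ and $\max_j\omega_j=1$. This gives

$$\mathbf E\operatorname{lp}(Q',\bar w)\ge\sum_{e\in H}\varphi(\hat u_e)-o\big(|H|\,\varphi(u_*)\big).$$

The claim follows from (5.1) and (5.3). □

## 6. Results for particular problems

### 6.1. Uniform weights

**Corollary 1.** *Assume* (A), *and let the weights be independent and uniform on $[-1,1]$ or on $[0,1]$. Every relaxation of polynomial size has expected value at least $(1-o(1))m$. The restrictions $0\le x\le1$ and $x(E)\le m$ alone give at most $m$.*

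**Proof.** Here $\varphi(u_*)\to1$. Apply (5.1) and Theorem 1(b) with $\beta$ arbitrarily small. □

For $\mathbb P_n(b)$, these restrictions are part of the initial linear program of Dijkhuizen and Faigle (1993). If $b\le n^{1-\delta}$, no polynomial-size system improves on that program to first order.

Whether the bound $m$ is good depends on the problem. For the TSP, the nearest-neighbor tour has expected weight $(1-o(1))n$, so the bound is asymptotically exact. For weights in $[-1,1]$, on the other hand, Hoeffding's inequality gives $\mathbf E\operatorname{opt}(w)=O(\sqrt{m\log|\mathcal F|})$. Every polynomial-size relaxation of $\mathbb P_n(b)$ with $b\le n^{1-\delta}$ therefore overestimates the expected optimum by a factor $\Omega(\sqrt{b/\log n})$. The same holds for partitions into cliques of at most $b$ nodes, where $m=\Theta(nb)$ and $|\mathcal F|\le n^n$.

The location problem of Späth (1985) asks for a clique on exactly $b$ nodes of least cost. Take costs uniform on $[0,1]$, with $b/\log n\to\infty$ and $b\le n^{1-\delta}$. The least cost has expectation $(\frac12-o(1))\binom b2$. Corollary 1, with weight equal to one minus cost, shows that the expected lower bound from a polynomial-size relaxation is at most $o(b^2)$.

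### 6.2. Exponential weights

Let $\varphi(u)=u$. Let $\mathcal F$ consist of the copies of a spanning $\Delta$-regular graph $H$, where $\Delta\ge2$ is fixed and the girth tends to infinity. For large $n$, the only $r$-patterns in $H$ are forests. A forest $F$ with $k$ components has $N(F,H)\le n^k\Delta^{|F|}$, so the constant vector $\log(n/\Delta)$ is feasible in (2.1). By the constraint for a single edge and Jensen's inequality, it is optimal. Thus

$$\Phi_r=\tfrac12\Delta n\log(n/\Delta).$$

There are at most $n!$ copies of $H$, and $\mathbf Ee^{tw(H)}=(1-t)^{-\Delta n/2}$ for $0<t<1$. Hence $\mathbf E\operatorname{opt}(w)\le(1+o(1))n\log n$, and the gap (2.2) is at least $\Delta/2$. For a Hamiltonian cycle, the nearest-neighbor tour attains $(1-o(1))n\log n$, and the gap is 1. So the good behavior of the TSP is already lost for cubic graphs of large girth.

### 6.3. Weights zero and one

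**Corollary 2.** *Fix $a\in(0,1)$ and $\beta>0$. Let $b=\lfloor n^a\rfloor$, and let $w$ be the incidence vector of $G(n,n^{-a})$. Every polynomial-size relaxation $Q$ of $\mathbb P_n(b)$ satisfies, with probability $1-o(1)$,*

$$\operatorname{lp}(Q,w)\ge n^{a(1-a)-\beta}\operatorname{opt}(w).$$

**Proof.** Let $Q$ have size $n^s$ with $s\ge2$. Choose $\gamma$ with $a^2<\gamma<\min(a,a^2+\beta)$, then $0<\varepsilon<1-a^2/\gamma$, and then $r$ as in Theorem 2. With probability $1-o(1)$, a random graph $H\sim G(b,n^{-\gamma})$ has $\Theta(n^{2a-\gamma})$ edges and satisfies $N(F,H)\le n^{av(F)-\gamma|F|}\log n$ for all $r$-patterns $F$. Fix such an $H$. Since $N(F,H)$ is an integer and $a/\gamma>1$, we have for large $n$

$$N(F,H)\le N(F,H)^{a/\gamma}\le n^{(1-\varepsilon)v(F)}\,n^{-a|F|}.$$

Theorem 2 therefore applies, with one color, to the relaxation

$$Q'=\{y\ :\ y(E)=|H|,\ 0\le y\le x\text{ for some }x\in Q\}$$

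of $\mathbb P(H)$. Its value is at most $|H|$ and has expectation $(1-o(1))|H|$. Hence $\operatorname{lp}(Q,w)\ge\operatorname{lp}(Q',w)\ge|H|/2$ with probability $1-o(1)$.

A set of $b$ nodes spans at most $b/2$ edges of $G(n,n^{-a})$ in expectation. Chernoff's bound and a union bound over the at most $n^b$ such sets give $\operatorname{opt}(w)=O(b\log n)$ with probability $1-o(1)$. The ratio is thus $\Omega(n^{a-\gamma}/\log n)$. □

The exponent $a(1-a)$ is the one achieved by the approximation algorithm of Bhaskara et al. (2010). For $a=\frac12$ the gap is $n^{1/4-\beta}$.

## 7. Discussion

Under (A) and (B), and for systems of polynomial size, the first explanation of Dijkhuizen and Faigle (1993) is the correct one. By (2.2), gaps arbitrarily close to 1 are attainable exactly when counts of bounded subgraphs already account for the optimum. For cliques with $b/\log n\to\infty$ and $b\le n^{1-\delta}$ under uniform weights they do not, and no overlooked system of polynomial size can repair this.

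Some restriction on the degrees is necessary. Consider $\mathbb P_n(n)$ with weights uniform on $[-1,1]$. Taking $u=1$ on a clique with $\lfloor e^{-r/2}n\rfloor$ nodes shows that $\Phi_r=\Omega(n^2)$. Now split $V$ into blocks of about $\log n$ nodes. Besides $0\le x\le1$, require $x$ to be a convex combination of possibly empty complete bipartite graphs between each pair of blocks. This relaxation has polynomial size and, by Hoeffding's inequality, expected value $O(n^2/\sqrt{\log n})$.

Exponentially large classes of cuts are covered by our theorems only when they follow from a polynomial-size extended formulation, as the subtour elimination constraints do. Minimization problems whose optimal cost per edge tends to zero are covered only up to an additive error $o(m)$. It would be interesting to know whether (2.1), with $\varphi(u)=-e^{-u}$, also gives the exponent of the best bound for such problems. This would require a much smaller error term in Theorem 2.

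## References

Barak, B., Hopkins, S.B., Kelner, J., Kothari, P.K., Moitra, A., and Potechin, A. (2016), "A nearly tight sum-of-squares lower bound for the planted clique problem", arXiv:1604.03084.

Bhaskara, A., Charikar, M., Chlamtáč, E., Feige, U., and Vijayaraghavan, A. (2010), "Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph", *Proceedings of STOC 2010*, 201–210.

Bhaskara, A., Charikar, M., Guruswami, V., Vijayaraghavan, A., and Zhou, Y. (2012), "Polynomial integrality gaps for strong SDP relaxations of densest $k$-subgraph", *Proceedings of SODA 2012*; arXiv:1110.1360.

Brown-Cohen, J., and Raghavendra, P. (2019), "Extended formulation lower bounds for refuting random CSPs", arXiv:1911.02911.

Chan, S.O., Lee, J.R., Raghavendra, P., and Steurer, D. (2016), "Approximate constraint satisfaction requires large LP relaxations", *Journal of the ACM* 63(4).

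Chlamtáč, E., and Manurangsi, P. (2018), "Sherali–Adams integrality gaps matching the log-density threshold", arXiv:1804.07842.

Dantzig, G.B., Fulkerson, D.R., and Johnson, S.M. (1954), "Solution of a large-scale traveling-salesman problem", *Operations Research* 2, 393–410.

Dijkhuizen, G., and Faigle, U. (1993), "A cutting-plane approach to the edge-weighted maximal clique problem", *European Journal of Operational Research* 69, 121–130.

Fiorini, S., Massar, S., Pokutta, S., Tiwary, H.R., and de Wolf, R. (2015), "Exponential lower bounds for polytopes in combinatorial optimization", *Journal of the ACM* 62(2).

Göös, M., Lovett, S., Meka, R., Watson, T., and Zuckerman, D. (2016), "Rectangles are nonnegative juntas", *SIAM Journal on Computing* 45, 1835–1869.

Jones, C., Potechin, A., Rajendran, G., and Xu, J. (2023), "Sum-of-squares lower bounds for densest $k$-subgraph", arXiv:2303.17506.

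Kahn, J., and Kalai, G. (2007), "Thresholds and expectation thresholds", *Combinatorics, Probability and Computing* 16, 495–502.

Keevash, P., Lifshitz, N., Long, E., and Minzer, D. (2024), "Hypercontractivity for global functions and sharp thresholds", *Journal of the American Mathematical Society* 37, 245–279.

Kothari, P.K., and Lin, A.D. (2026), "Exponential lower bounds on semidefinite programming relaxations for CSPs", arXiv:2612.02300.

Kothari, P.K., Meka, R., and Raghavendra, P. (2017), "Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs", *Proceedings of STOC 2017*, 590–603.

Martin, R.K. (1991), "Using separation algorithms to generate mixed integer model reformulations", *Operations Research Letters* 10, 119–128.

Mossel, E., Niles-Weed, J., Sun, N., and Zadik, I. (2022), "On the second Kahn–Kalai conjecture", arXiv:2209.03326.

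O'Donnell, R. (2014), *Analysis of Boolean Functions*, Cambridge University Press, Cambridge.

Park, K., Lee, K., and Park, S. (1996), "An extended formulation approach to the edge-weighted maximal clique problem", *European Journal of Operational Research* 95, 671–682.

Pelleriti, N., and Pokutta, S. (2026), "Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence", arXiv:2612.35578.

Shelah, S., and Spencer, J. (1988), "Zero-one laws for sparse random graphs", *Journal of the American Mathematical Society* 1, 97–115.

Späth, H. (1985), "Heuristically determining cliques of given cardinality and with minimal cost within weighted complete graphs", *Zeitschrift für Operations Research* 29, 125–131.

Yannakakis, M. (1991), "Expressing combinatorial optimization problems by linear programs", *Journal of Computer and System Sciences* 43, 441–466.
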